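# On the Optimal Exponent of Counterfactual Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Chen and Darwiche showed that if a structural causal model (SCM) has treewidth or causal treewidth $w$, then its $N$-world network has the same kind of width at most $N(w+1)-1$. We strengthen the resulting complexity bound by moving it to *closure treewidth*, which charges a cluster only for the fewest variables that determine it. We prove that closure treewidth never exceeds causal treewidth, and that it can be constant on $n$-node networks whose causal treewidth is $\Omega(n/\log^2 n)$. A weighted version of our bound is accurate to a constant factor for every network and every number of worlds that share its exogenous variables. We then show that closure treewidth is the right exponent for every structure. Fix a network and the variables intervened on in each world, let $w$ be the closure treewidth of the resulting counterfactual graph, and let $d$ bound the domain sizes. Inference takes $O(d^{w+1})$ steps, monotone circuits need $\Omega((d/\log d)^{w+1})$ gates, and arbitrary algorithms need time $d^{\Omega(w/\log w)}$ under the Exponential Time Hypothesis. Finally, we show that $N(w+1)-1$ is attained by all three widths for every $w\ge2$, which settles a tightness question left open for twin networks.

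## 1 Introduction

Causal queries come in three kinds: associational, interventional and counterfactual [Pearl, 2009]. A fully specified SCM answers all of them. The first two need only the graph of the SCM, called the *base network*. The third compares several worlds with the same exogenous variables, and is answered on a *twin network* [Balke and Pearl, 1994] or an *$N$-world network* [Avin et al., 2005].

Han et al. [2023] bounded the price of these larger networks. If the base network has treewidth $w$, then the $N$-world network has treewidth at most $N(w+1)-1$, so inference uses tables of size $d^{N(w+1)}$ when variables have $d$ values. They proved the same inequality for *causal treewidth* [Darwiche, 2021; Chen and Darwiche, 2022], a smaller parameter that exploits the determinism of mechanisms. To our knowledge, these remain the best general bounds stated for this problem. Later work has reduced the model on which a query is evaluated, but still measures it by treewidth [Habib et al., 2026].

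These results are upper bounds for two families of algorithms. They do not say what counterfactual reasoning actually costs on a given structure, or whether it can be tractable when causal treewidth is large.

We answer these questions using an idea from databases. Adler [2008] introduced *closure tree-width* for queries with functional dependencies and proved that bounding it ensures tractability. Bartels and Bilmes [2006] used a closely related cost for triangulating networks with deterministic variables. The parameter is therefore not ours. Our contributions are its relation to causal treewidth, its behavior across worlds, and its optimality for SCMs.

In Section 3 we show that closure treewidth is at most causal treewidth and can be smaller by a nearly linear amount. In Section 4 we bound the closure treewidth of twin and $N$-world networks. The resulting exponent is never worse than that of Han et al., and it gives polynomial time on networks where every thinned jointree takes superpolynomial time. In Section 5 we prove lower bounds for every network and every choice of intervened variables. They match the exponent exactly for monotone circuits, and up to a logarithmic factor for all algorithms under the Exponential Time Hypothesis (ETH).

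## 2 Technical Preliminaries

Variables are discrete, with at most $d$ values, and sets of variables are written in bold. The theorems are proved in Appendices A and B.

### 2.1 Networks and Queries

A *network* is a DAG with a nonempty set of parentless *exogenous* nodes. The other nodes are *internal*. An SCM gives the exogenous nodes independent distributions and gives each internal node a *mechanism*, which is a function of its parents. An internal node without parents is a *constant*. Constants represent interventions, and base networks have none. A *solution* is an instantiation of all nodes that satisfies all mechanisms.

The $N$-world network $G^N$ consists of $N$ copies of a base network $G$ that share their exogenous nodes. An *$N$-world event* specifies, for each world $j$, an intervention on a set $\mathbf I_j$ of internal nodes and required values for some internal nodes. Conditional counterfactual probabilities are ratios of probabilities of such events.

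**Definition 1.** The *pattern* of an event is $P=(G,\mathbf I_1,\dots,\mathbf I_N)$. The copy of node $X$ in world $j$ is named $X^j$ if $X$ is in $\mathbf I_j$ or descends from it, and $X^0$ otherwise. The *counterfactual graph* $G_P$ has these copies as nodes. The copy of $X$ in world $j$ is a constant if $X\in\mathbf I_j$. Otherwise, its parents are the world-$j$ copies of the parents of $X$.

This is a simple version of the graph of Shpitser and Pearl [2007]. The probability of an event is a probability of evidence in $G_P$. Associational reasoning is the case $N=1$, $\mathbf I_1=\emptyset$, where $G_P=G$.

### 2.2 Jointrees, Treewidth and Causal Treewidth

The *family* $f_X$ consists of $X$ and its parents. The *moral graph* connects any two nodes that share a family. A *jointree* is a tree of *clusters* such that each family lies in some cluster and the clusters containing any given variable form a subtree. Equivalently, it is a tree decomposition of the moral graph. Its width is the largest cluster size minus one, and the least width is the treewidth $\mathrm{tw}(G)$.

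A *thinned jointree* starts from a tree in which each leaf *hosts* one family and each family has at least one host. The *separator* of an edge initially contains the variables hosted on both of its sides. An internal variable $X$ may then be removed from the separator of edge $(i,j)$ in two cases:

1. The edge lies on a path between two hosts of $f_X$, and all separators on this path contain $X$.
2. Node $i$ is not a leaf, and no other separator at $i$ contains $X$.

The cluster of a leaf is its family. Any other cluster is the union of the adjacent separators. The causal treewidth $\mathrm{ctw}(G)$ is the least width of a thinned jointree of polynomial size, and $\mathrm{ctw}(G)\le\mathrm{tw}(G)$ [Chen and Darwiche, 2022; Han et al., 2023].

### 2.3 Closures and Closure Treewidth

A *root path* is a directed path, possibly of length zero, that starts at an exogenous node.

**Definition 2.** The *closure* $\mathrm{cl}(\mathbf S)$ is the set of nodes $X$ such that every root path to $X$ meets $\mathbf S$. A set $\mathbf S$ *generates* $\mathbf C$ if $\mathbf C\subseteq\mathrm{cl}(\mathbf S)$. The *rank* of $\mathbf C$ is the least size of a set that generates it. The *closure width* of a jointree is the largest rank of a cluster minus one. The *closure treewidth* $\mathrm{clw}(G)$ is the least closure width of a jointree for $G$.

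Equivalently, $\mathrm{cl}(\mathbf S)$ is obtained from $\mathbf S$ by repeatedly adding internal nodes whose parents are all present. By Menger's theorem, the rank of $\mathbf C$ is the largest number of node-disjoint root paths that end in $\mathbf C$. A smallest generator can therefore be found by maximum flow.

**Theorem 1.** *Consider a network $G$ with $n$ nodes.*

*(a) Given a jointree of closure width $w$, the probability of any evidence can be computed in $n^{O(1)}d^{w+1}$ steps. An arithmetic operation or a mechanism evaluation counts as one step.*

*(b) A jointree of closure width at most $8(\mathrm{clw}(G)+1)$ can be found in time $2^{O(\mathrm{clw}(G))}n^{O(1)}$.*

Part (a) is the jointree algorithm with sparse tables, in the spirit of the two works cited above. Adler gave a polynomial-time approximation for each fixed width, and part (b) is a fixed-parameter version for networks.

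## 3 Closure Treewidth and Causal Treewidth

Thinning saves time by removing variables from clusters. Our first result is that the removed variables were already determined by those that remain.

**Theorem 2.** *Undoing the thinning of a thinned jointree of width $w$, whatever its size, gives a jointree of closure width at most $w$. Hence $\mathrm{clw}(G)\le\mathrm{ctw}(G)\le\mathrm{tw}(G)$.*

There is no converse. A thinned jointree must recompute removed variables from replicated families, and it cannot always do so with both small clusters and few replicas.

**Theorem 3.** *There is a constant $\gamma>0$ with the following property. For infinitely many $m$ and all $t\ge1$, there is a base network $G$ with $t(m+1)$ nodes, $t$ exogenous nodes, at most two parents per node and $\mathrm{clw}(G)\le1$, such that every thinned jointree for $G$ or $G^N$ with $s$ nodes and width $w$ satisfies*
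$$(w+4)(1+\log_2 s)\ \ge\ \gamma\, m/\log m .$$

For $t=1$, these $n$-node networks have causal treewidth $\Omega(n/\log^2n)$. Unlimited replication does not make them tractable for thinning, since $s+2^w\ge 2^{\Omega(\sqrt{m/\log m})}$. For $t=m$, enumerating the exogenous states is superpolynomial as well.

The gain comes from internal nodes that have no noise of their own. Suppose instead that every internal node has an exogenous parent with no other child. Delete one such parent per internal node from the moral graph, and let $w'$ be the treewidth of what remains. Every remaining set has rank equal to its size, so $\mathrm{clw}(G)\ge w'$. The neighbors of a deleted node form a clique, so $\mathrm{tw}(G)=\max(w',p)$, where $p$ is the largest number of parents. Since $\mathrm{ctw}(G)\ge p$, Theorem 2 gives $\mathrm{ctw}(G)=\mathrm{tw}(G)$. Thus no replication strategy can beat treewidth on the rSCM base networks of Han et al., where their experiments found no benefit from thinning.

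## 4 The Closure Treewidth of Twin and $N$-World Networks

Let $F$ be an $N$-world network or a counterfactual graph for $G$. Let $c(X)\le N$ be the number of copies of $X$ in $F$, and call $c(\mathbf S)=\sum_{X\in\mathbf S}c(X)$ the *weight* of $\mathbf S$. To *lift* a base jointree is to replace each variable by all of its copies.

**Definition 3.** The *weighted width* $w_c(G)$ is the least $w$ such that $G$ has a jointree in which every cluster has a generator of weight at most $w+1$.

**Theorem 4.** *If every cluster of a base jointree has a generator of weight at most $w+1$, then its lift is a jointree for $F$ of closure width at most $w$. Consequently,*
$$\mathrm{clw}(F)\ \le\ w_c(G)\ \le\ N(\mathrm{clw}(G)+1)-1\ \le\ N(\mathrm{ctw}(G)+1)-1 .$$
*This also holds if only some exogenous nodes are shared between worlds.*

Together with Theorem 1, this gives our main upper bound.

**Corollary 1.** *Given a base jointree of closure width $w$ for an $n$-node network, the probability of any $N$-world event can be computed in $(nN)^{O(1)}d^{N(w+1)}$ steps. Given a base jointree that attains $w_c(G)$, the exponent is $w_c(G)+1$.*

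For fixed $N$, counterfactual reasoning is therefore polynomial on the networks of Theorem 3.

The weights also matter, since a shared exogenous node is counted only once. Consider the half adder of Han et al. Its inputs $A,B$ have an exogenous parent $U$, and its outputs $S$ and $C$ have parents $\{A,B,X\}$ and $\{A,B,Y\}$, where $X,Y$ are exogenous. Its treewidth and causal treewidth are $3$, so their bound is $4N-1$. The clusters $\{U,A,B,X,S\}$ and $\{U,A,B,Y,C\}$ are generated by $\{U,X\}$ and $\{U,Y\}$, so our bound is $1$ for every $N$.

Lifting treats all worlds alike, and a jointree built directly for $G^N$ need not do so. The next result shows that this freedom is worth at most a constant factor, independent of $N$.

**Theorem 5.** *Let $c$ be $1$ on exogenous nodes and $N$ on internal nodes. For every base network $G$ and every $N$,*
$$\mathrm{clw}(G^N)\ \le\ w_c(G)\ \le\ 5(\mathrm{clw}(G^N)+1).$$

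Han et al. found a network of treewidth $2$ whose twin has treewidth $4$, and left open whether $2w+1$ can be attained. Since closure treewidth is a lower bound on the other two widths, one construction settles the question for all three.

**Theorem 6.** *For all $w\ge2$ and $N\ge1$, there is a base network $G$ with $\mathrm{clw}(G)=\mathrm{ctw}(G)=\mathrm{tw}(G)=w$ and*
$$\mathrm{clw}(G^N)=\mathrm{ctw}(G^N)=\mathrm{tw}(G^N)=N(w+1)-1 .$$
*Moreover, $\mathrm{clw}(G_P)=N(w+1)-1$ for some $N$-world pattern $P$ on $G$.*

## 5 The Optimality of Closure Treewidth

We now ask whether a further refinement of width could improve the exponent again. Throughout this section the pattern $P$ is arbitrary but fixed, $d$ grows, and constant factors may depend on $P$. The hard instances are ordinary counterfactual events: the worlds share their mechanisms and differ only by interventions.

### 5.1 Circuits

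Introduce an indeterminate $\lambda_x$ for each value $x$ of each node of $G_P$. The *network polynomial* is the sum, over all solutions, of the product of the corresponding $\lambda_x$; compare [Darwiche, 2003]. Substituting exogenous probabilities and evidence indicators gives the probability of an event.

A *monotone circuit* computes this polynomial from indeterminates and positive constants by binary sums and products. Variable elimination and the jointree algorithm, with or without thinning, yield such circuits. We allow a circuit to depend arbitrarily on the mechanisms.

**Theorem 7.** *Let $w=\mathrm{clw}(G_P)$. The network polynomial always has a monotone circuit with $O(d^{w+1})$ gates. For every sufficiently large $d$, there are an SCM on $G$ and intervention values for which every monotone circuit has $\Omega((d/\log d)^{w+1})$ gates.*

The closest earlier results extract tree decompositions from the parse trees of a circuit [Komarath et al., 2022; Fan et al., 2024]. Fan et al. obtain bounds in terms of an entropic width that accommodates functional dependencies. Their circuits have an input for each table row, whereas ours have the mechanisms built in, as is needed to cover thinning. We combine the parse-tree approach with generic linear maps [Mason, 1972] and with rectangle arguments on random instances, as used by Berkholz and Vinall-Smeeth [2023].

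### 5.2 Arbitrary Algorithms

ETH asserts that for some $\varepsilon>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{\varepsilon m})$ [Impagliazzo et al., 2001].

**Theorem 8.** *Assume ETH. There is an absolute constant $\alpha>0$ such that, for every pattern $P$ with $w=\mathrm{clw}(G_P)\ge5$, no algorithm decides in time $O(d^{\alpha w/\log w})$ whether a given event with pattern $P$ has positive probability in a given SCM. This holds even if the algorithm is designed for $P$ and has random access to the tables of the SCM.*

The proof follows the strategy of Marx [2010], who embedded a hard instance into any graph of large treewidth. The added difficulty is that an internal node cannot choose a value freely, so everything it carries must reach it from an exogenous node. Deeds et al. [2026] use embeddings with this restriction to characterize linear-time database queries. We show that large closure treewidth always provides such an embedding with low congestion.

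**Corollary 2.** *Assume ETH, fix $N$, and consider a class of base networks with a bounded number of parents per node. Let SCMs be given by tables over arbitrary finite domains. The following are equivalent:*

1. *Associational probabilities can be computed in polynomial time.*
2. *Probabilities of $N$-world events can be computed in polynomial time.*
3. *The class has bounded closure treewidth.*

By Theorem 3, neither treewidth nor causal treewidth can replace closure treewidth in this statement.

## 6 Conclusion

We bounded the cost of counterfactual reasoning by the closure treewidth of the base network. The exponent is never larger than the one given by causal treewidth and can be far smaller. The closure treewidth of the counterfactual graph gives the exact exponent of monotone circuits for every pattern, and under ETH it characterizes tractability for all algorithms.

Two limitations remain. Our algorithm evaluates mechanisms, so thinning keeps its advantage when one circuit must serve unknown mechanisms. Our lower bounds also let domains grow, and we leave open the corresponding classification for binary variables.

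## A Proofs

### Proof of Theorem 1

We first develop tools that are also used for Theorems 5 and 8. Let $H$ be the moral graph, and let $\partial\mathbf D$ be the set of nodes outside $\mathbf D$ that have a neighbor in $\mathbf D$.

A *channel* is a nonempty connected set of $H$ that contains a parent of each of its internal nodes. Root paths are channels, and so is any connected union of channels. Following parents shows that every node of a channel is reached by a root path inside it.

**Lemma 1.** *(a) The maximal channels avoiding $\mathbf S$ are the components of $H-\mathrm{cl}(\mathbf S)$.*

*(b) Let $\mathbf D$ be a maximal channel avoiding $\mathbf W\cup\mathbf Z$, and let $\mathbf K\supseteq\mathbf D$ be a maximal channel avoiding $\mathbf Z$. Every root path that ends in $\partial\mathbf D$ and avoids $\mathbf Z$ lies in $\mathbf K$ and meets $\mathbf W$.*

*(c) For every $\mathbf W$, there is a set $\mathbf Z$ of at most $\mathrm{clw}(G)+1$ nodes such that each channel avoiding $\mathbf Z$ contains at most half of $\mathbf W$.*

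*Proof.* (a) A channel avoiding $\mathbf S$ avoids $\mathrm{cl}(\mathbf S)$, since it contains a root path to each of its nodes. Conversely, an internal node outside $\mathrm{cl}(\mathbf S)$ has a parent outside $\mathrm{cl}(\mathbf S)$, so each component is a channel.

(b) The path and $\mathbf D$ together form a channel avoiding $\mathbf Z$, which must lie in $\mathbf K$. By (a), the path ends in $\mathrm{cl}(\mathbf W\cup\mathbf Z)$, so it meets $\mathbf W$.

(c) Every tree decomposition has a cluster whose removal leaves at most half of $\mathbf W$ in each component. Take a smallest generator of such a cluster in an optimal jointree, and apply (a). ∎

The next lemma adapts the recursion of Robertson and Seymour [1995].

**Lemma 2.** *Give the nodes positive weights and let $a,b\ge0$. Suppose that for every $\mathbf W$ of weight at most $a$ and every exogenous $U$, there is a set $\mathbf S\supseteq\mathbf W\cup\{U\}$ of weight at most $b$ with the following property: for every maximal channel $\mathbf D$ avoiding $\mathbf S$, the set $\partial\mathbf D$ has a generator of weight at most $a$. Then there is a jointree in which every cluster has a generator of weight at most $b$.*

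*Proof.* Let $\mathbf D$ be a channel whose boundary has a generator $\mathbf W$ of weight at most $a$. By induction on $|\mathbf D|$, we decompose $H[\mathbf D\cup\partial\mathbf D]$ so that the top cluster contains $\partial\mathbf D$.

Pick an exogenous $U\in\mathbf D$, obtain $\mathbf S$, and use the top cluster $\mathbf C=(\mathbf D\cup\partial\mathbf D)\cap\mathrm{cl}(\mathbf S)$. It contains $U$ and $\partial\mathbf D$. Each component of $\mathbf D\setminus\mathbf C$ is therefore a component of $H-\mathrm{cl}(\mathbf S)$, is smaller than $\mathbf D$, and has its boundary in $\mathbf C$. Decompose these components inductively and attach their top clusters to $\mathbf C$.

For the whole network, start with the cluster $\mathrm{cl}(\emptyset)$ and attach decompositions for the components of $H-\mathrm{cl}(\emptyset)$. ∎

Say that $\mathbf Z$ *splits* $\mathbf W$ if no channel avoiding $\mathbf Z$ contains more than two thirds of $\mathbf W$.

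**Lemma 3.** *If every set of $3k+1$ nodes is split by a set of at most $k$ nodes, then $\mathrm{clw}(G)\le4k$.*

*Proof.* Use Lemma 2 with unit weights, $a=3k$ and $b=4k+1$. Let $\mathbf W_1=\mathbf W\cup\{U\}$. If $|\mathbf W_1|\le3k$, take $\mathbf S=\mathbf W_1$, which generates all the boundaries. Otherwise, take $\mathbf S=\mathbf W_1\cup\mathbf Z$, where $\mathbf Z$ splits $\mathbf W_1$ and $|\mathbf Z|\le k$. By Lemma 1(b), $\partial\mathbf D$ is generated by $\mathbf Z\cup(\mathbf W_1\cap\mathbf K)$, which has at most $k+2k$ nodes. ∎

To cut channels we use a *doubled graph*, similar to the one used for treks by Sullivant et al. [2010]. Each node $X$ has two *states*, $X^\uparrow$ and $X^\downarrow$. The arcs are:

- $X^\uparrow\to Y^\uparrow$ and $Y^\downarrow\to X^\downarrow$, for each parent $Y$ of $X$;
- $U^\uparrow\to U^\downarrow$, for each exogenous $U$;
- $X^\downarrow\to Y^\uparrow$, for each neighbor $Y$ of $X$ in $H$.

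**Lemma 4.** *The nodes visited by a path from $X^\uparrow$ to $Y^\downarrow$ form a channel. Conversely, within the states of a channel, every state reaches every $\downarrow$-state.*

*Proof.* On such a path, the $\uparrow$-state of an internal node is followed by a state of a parent, and its $\downarrow$-state is preceded by one. Consecutive nodes are equal or adjacent, so the nodes form a channel.

Within a channel, $X^\uparrow$ reaches $X^\downarrow$ by going up a root path and back down. Also, $X^\downarrow$ has an arc to the $\uparrow$-state of each neighbor. Connectivity gives the converse. ∎

*Proof of Theorem 1.* (a) Merge clusters contained in a neighbor, so that at most $n$ remain. For each cluster $\mathbf C$, take a smallest generator $\mathbf S$. Extend each instantiation of $\mathbf S$ to $\mathrm{cl}(\mathbf S)$ by evaluating the mechanisms of $\mathrm{cl}(\mathbf S)\setminus\mathbf S$ in topological order, and project onto $\mathbf C$. This gives at most $d^{w+1}$ distinct rows, which include the projection of every solution.

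Assign each distribution, mechanism indicator and evidence indicator to one cluster that contains its variables. Set each cluster table to zero outside the listed rows. The product of the tables is unchanged, because it already vanishes outside the solutions. Now pass messages toward a root. A message is computed by multiplying each listed row by its matching incoming entries and summing the rows that agree on the separator. With radix sorting, this takes $n^{O(1)}d^{w+1}$ steps.

(b) Let $k\ge2(\mathrm{clw}(G)+1)$ and $|\mathbf W|=3k+1$, and take $\mathbf Z$ from Lemma 1(c). Partition $\mathbf W$ according to the maximal channels avoiding $\mathbf Z$, with singleton parts for the nodes in $\mathrm{cl}(\mathbf Z)$. Each part has at most half of $\mathbf W$, so the parts can be grouped into two sets $\mathbf A,\mathbf B$, each with at most two thirds of $\mathbf W$. By Lemma 4, the at most $k$ states of $\mathbf Z$ meet every path from $\mathbf A^\uparrow$ to $\mathbf B^\downarrow$.

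Conversely, the nodes of any such cut meet every channel that intersects both $\mathbf A$ and $\mathbf B$, so they split $\mathbf W$. We can thus find a splitting set of size at most $k$ by trying all balanced partitions and computing minimum cuts. The recursion in Lemma 2 makes at most $n$ calls, as each uses a new exogenous node. Run the construction of Lemma 3 for $k=1,2,\dots$ until it succeeds. ∎

### Proof of Theorem 2

Fix a thinned jointree and a variable $X$, and keep only the edges whose separators contain $X$. An *$X$-piece* is a component of this forest that includes a leaf whose family contains $X$.

**Lemma 5.** *Every $X$-piece includes a host of $f_X$.*

*Proof.* Before thinning there is one piece, and it includes all hosts. The first rule cuts a piece between two hosts. The second detaches a single node that is not a leaf. Both preserve the claim. ∎

*Proof of Theorem 2.* Let $\mathbf S$ and $\mathbf S^*$ be the separator of an edge before and after thinning. We show in topological order that each $X\in\mathbf S$ lies in $\mathrm{cl}(\mathbf S^*)$.

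If $X\notin\mathbf S^*$, then $X$ is internal and each side of the edge contains an $X$-piece. By Lemma 5, $f_X$ is hosted on both sides. The parents of $X$ are therefore in $\mathbf S$, and by induction they are in $\mathrm{cl}(\mathbf S^*)$. Hence $X\in\mathrm{cl}(\mathbf S^*)$.

It follows that each thinned cluster generates the original one. The original clusters form a jointree. ∎

### Proof of Theorem 3

In the *pebble game* on a DAG, one may place a pebble on a node whose parents all hold pebbles, and one may remove a pebble at any time. Paul et al. [1977] proved that, for some $\gamma>0$ and infinitely many $m$, there is an $m$-node DAG $Q$ with at most two parents per node in which pebbling some node $V$ requires $\gamma m/\log m$ simultaneous pebbles.

*Proof of Theorem 3.* Take copies $Q_1,\dots,Q_t$ of $Q$, with copies $V_1,\dots,V_t$ of $V$. Give all sources of $Q_i$ a new exogenous parent $U_i$, and also the parent $V_{i-1}$ if $i>1$. The clusters $Q_i\cup\{U_i,V_{i-1}\}$ form a path and are generated by $\{U_i,V_{i-1}\}$, where $V_0$ is omitted. Hence $\mathrm{clw}(G)\le1$.

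Given a thinned jointree for $G$ or $G^N$, form a DAG $E$ whose nodes are the pieces. For each $X$-piece, choose a host of $f_X$ in it. The parents of this piece are the pieces of the parents of $X$ that contain the chosen host. Distinct pieces choose distinct hosts, so $E$ has at most $s$ nodes. Pieces are subtrees, adjacent pieces intersect, and each tree node lies in at most $w+1$ pieces. The undirected graph underlying $E$ therefore has treewidth at most $w$.

We claim the following. Let $A$ be a set of fewer than $2^r$ nodes of $E$, all of which reach $v\in A$ by directed paths within $A$. If all parents of $A$ outside $A$ hold pebbles, then $v$ can be pebbled using at most $(w+4)r$ further pebbles.

The claim is vacuous for $r=0$. For $r\ge1$, choose $Z\subseteq A$ with $|Z|\le w+1$ such that the components of $A\setminus Z$ have at most $|A|/2$ nodes. Pebble $Z\cup\{v\}$ in topological order and keep these pebbles. To pebble a node $z$, consider each parent $p\in A\setminus Z$. The nodes that reach $p$ within $A\setminus Z$ form a connected set, so there are fewer than $2^{r-1}$ of them. Their other parents lie outside $A$ or precede $z$ in $Z$. We can thus pebble $p$ by induction, clear the auxiliary pebbles, and keep $p$ until $z$ is pebbled. Since $z$ has at most two parents, we use at most $(w+1)+3+(w+4)(r-1)$ pebbles. This proves the claim.

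Applying it to the ancestors of a node shows that every node of $E$ can be pebbled with $(w+4)(1+\log_2s)$ pebbles. Place a pebble on variable $X$ whenever some $X$-piece holds one. This is a legal pebbling of the network, and its restriction to a copy of $Q$ is legal too. Pebbling a piece of the copy of $V$ gives the inequality. ∎

### Proof of Theorem 4

The family of a copy of $X$ consists of copies of members of $f_X$, so it lies in a lifted cluster. Each copy of $X$ occupies the same subtree as $X$. The lift is therefore a jointree.

Every root path of $F$ projects to a root path of $G$. Hence, if $\mathbf S$ generates $\mathbf C$, the $c(\mathbf S)$ copies of $\mathbf S$ generate all copies of $\mathbf C$. This proves the first claim and the first inequality. The others follow from $c(\mathbf S)\le N|\mathbf S|$ and Theorem 2. ∎

### Proof of Theorem 5

The first inequality is part of Theorem 4. For the second, write $\widehat{\mathbf S}$ for the set of all copies of $\mathbf S$. The *trace* in world $j$ of a node set $\mathbf S'$ of $G^N$ is the set of base nodes whose world-$j$ copy lies in $\mathbf S'$. The average weight of the $N$ traces is $|\mathbf S'|$. If $\mathbf S'$ generates $\widehat{\mathbf C}$, then each trace generates $\mathbf C$, since a root path of $G$ has a copy in every world.

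Let $k=\mathrm{clw}(G^N)+1$. We apply Lemma 2 to $G$ with $a=4k$ and $b=5k+1$. Given $\mathbf W$ and $U$, put $\mathbf W_1=\mathbf W\cup\{U\}$, so that $|\widehat{\mathbf W}_1|\le4k+1$. By Lemma 1(c), $G^N$ has a set $\mathbf Z'$ of at most $k$ nodes such that each channel avoiding it contains at most $2k$ nodes of $\widehat{\mathbf W}_1$. Let $\mathbf Z$ be its lightest trace, say in world $j$. Then $c(\mathbf Z)\le k$, and $\mathbf S=\mathbf W_1\cup\mathbf Z$ has weight at most $5k+1$.

Let $\mathbf D$ be a maximal channel avoiding $\mathbf S$, and let $\mathbf K\supseteq\mathbf D$ be a maximal channel avoiding $\mathbf Z$. The world-$j$ copy of $\mathbf K$ lies in a maximal channel $\mathbf K'$ of $G^N$ avoiding $\mathbf Z'$. Put
$$\mathbf S'=\mathbf Z'\cup\widehat{\mathbf Z}\cup(\widehat{\mathbf W}_1\cap\mathbf K'),\qquad |\mathbf S'|\le4k .$$

Consider a root path that ends at a copy of a node of $\partial\mathbf D$ and avoids $\mathbf Z'\cup\widehat{\mathbf Z}$. By Lemma 1(b), its projection lies in $\mathbf K$ and meets $\mathbf W_1$. Its first node is shared by all worlds, so that node lies in $\mathbf K'$. By maximality the whole path lies in $\mathbf K'$, and it therefore meets $\widehat{\mathbf W}_1\cap\mathbf K'$.

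Thus $\mathbf S'$ generates all copies of $\partial\mathbf D$. Its lightest trace generates $\partial\mathbf D$ and has weight at most $4k$. Lemma 2 gives $w_c(G)\le5k$. ∎

### Proof of Theorem 7

We first show that sharing mechanisms between worlds is no restriction. This lets us prove both lower bounds directly on $G_P$.

**Lemma 6.** *Give the nodes of $G_P$ arbitrary distributions and mechanisms over domains of size at most $d$. Some SCM on $G$ with domains of size at most $Nd$, under interventions with pattern $P$, has the same solutions and probabilities up to renaming values.*

*Proof.* Exogenous nodes keep their values and distributions, and have *tag* $0$. The values of an internal node $X$ are the pairs $(j,x)$, where $X^j$ is a copy, $x$ is one of its values, and $j\ge0$ is the tag.

The mechanism of $X$ finds the largest tag $j$ among its parents. If their tags name exactly the parents of a copy $X^j$, it applies the mechanism of $X^j$ and tags the result with $j$. Otherwise, it returns an arbitrary fixed value. World $j$ sets each $X\in\mathbf I_j$ to $(j,x)$, where $x$ is the value of the constant $X^j$.

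By induction in topological order, a node has tag $j$ in world $j$ if it is in $\mathbf I_j$ or descends from it, and tag $0$ otherwise. In both cases it carries the value of its copy. ∎

*Proof of Theorem 7.* For the upper bound, run the algorithm of Theorem 1(a) with indeterminates in place of probabilities and evidence indicators. For the lower bound, let $G_P$ have $n$ nodes, of which $e$ are exogenous. The case $n=1$ is immediate, so assume $n\ge2$. Let $q>2^nn^2$ be prime and put $\kappa=\lceil n\log_2q\rceil+n+2$.

**Mechanisms.** Exogenous nodes take values in $\mathbb F_q$. An internal node has a *field part* in $\mathbb F_q$ and one extra bit. For constants, both are zero. For any other internal node $X$, the field part is a linear combination of the field parts of its parents, and the bit is a function $g_X$ of those field parts. We choose these mechanisms to have two properties.

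(i) *A set of rank $r$ contains $r$ nodes whose field parts are independent linear forms in the exogenous values.*

Take $r$ disjoint root paths to the set. The minor relating their first and last nodes is a polynomial of degree at most $n^2$ in the edge coefficients. It equals $1$ when the path edges have coefficient $1$ and all other edges have coefficient $0$. The product of these minors over all sets is a nonzero polynomial of degree less than $q$, so it is nonzero at some point.

(ii) *Split the parents of $X$ into two groups, and let $M_1,M_2$ be sets of field instantiations of these groups. If $g_X(\cdot,m_2)$ is constant on $M_1$ for each $m_2\in M_2$, then $\min(|M_1|,|M_2|)<\kappa$.*

For a uniformly random $g_X$, a union bound over the splits and over sets of size $\kappa$ bounds the failure probability by $2^nq^{n\kappa}2^{-\kappa(\kappa-1)}<1$.

**Parse trees.** Fix a monotone circuit for the network polynomial. A *parse tree* starts at the output and follows one input of each sum and both inputs of each product. We delete subtrees that contain no indeterminates. Since nothing cancels, every parse tree has one leaf per network node and spells a solution. Every solution has a parse tree.

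Two parse trees containing a gate $h$ can exchange their subtrees at $h$. The set of variables below $h$ is therefore the same in all of them. Moreover, the set $R_h$ of solutions they spell is the Cartesian product of its projections onto these variables and onto the others.

Say that $Y$ is *pinned* at $h$ if its field part takes fewer than $\kappa$ values in $R_h$. In a fixed parse tree $\mathcal T$, say that $Y$ is pinned at an edge if it is pinned at the lower gate of that edge. Give each tree node the cluster of all variables pinned at some incident edge. We show that this makes $\mathcal T$ a jointree.

**Connectedness.** A variable $Y$ is pinned at the edge of its own leaf. Suppose that an edge with lower gate $h$ lies between this leaf and another edge with lower gate $h'$. Take any parse tree containing $h$, keep the side of $h$ that contains $Y$, and take the other side from $\mathcal T$. The result contains $h'$ and has the same value of $Y$. Thus every value of $Y$ in $R_h$ occurs in $R_{h'}$. The edges at which $Y$ is pinned consequently form a subtree containing its leaf.

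**Families.** Singleton families are covered at the leaves, so let $X$ have parents. Consider an edge with lower gate $h$. Let $M_2$ be the projection of $R_h$ onto the field parts of the parents on the side of $X$, and let $M_1$ be the projection for the other parents. The product structure shows that $g_X(\cdot,m_2)$ is constant on $M_1$ for each $m_2\in M_2$. By (ii), one of the two sets has fewer than $\kappa$ elements, and the parents on that side are pinned. If this set is $M_2$, then $X$ is pinned too, since after fixing the other side its field part is a function of $m_2$.

Each edge thus has a side on which all members of $f_X$ are pinned. Direct the edge away from such a side. Some tree node has all incident edges directed toward it, and its cluster contains $f_X$.

**Counting.** Every parse tree now has a cluster of rank at least $w+1$, say at gate $g$. By (i), this cluster contains $w+1$ variables with independent field parts. Each is pinned at $g$ or at one of its two inputs. Its field part therefore belongs to a list of at most $3\kappa$ values that depends only on the variable and on $g$.

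A choice of $g$ and of these variables accounts for at most $(3\kappa)^{w+1}q^{e-w-1}$ of the $q^e$ solutions. Hence the number of gates is at least
$$2^{-n}\left(\frac{q}{3\kappa}\right)^{w+1}.$$
Lemma 6 realizes the mechanisms with domains of size at most $2Nq$. For large $d$, choose a prime $q$ between $d/(4N)$ and $d/(2N)$. ∎

### Proof of Theorem 8

We use the following consequence of ETH: for some $\varepsilon>0$, 3-colorability of $m$-vertex graphs of maximum degree four cannot be decided in time $O(2^{\varepsilon m})$ [Impagliazzo et al., 2001; Cygan et al., 2017].

We work in $G_P$. Let $k=\lfloor(w-1)/4\rfloor\ge w/8$. Since $4k<w$, Lemma 3 gives a set $\mathbf W$ of $3k+1$ nodes that no set of at most $k$ nodes splits. Put
$$\Delta=\frac{3\ln(6k+4)}{k}.$$
A *star* consists of a center $T_0$, a set of more than $2|\mathbf W|/3$ *terminals* in $\mathbf W$, and, for each terminal $T$, a channel containing $T_0$ and $T$. The next lemma uses region growing [Leighton and Rao, 1999; Garg et al., 1996] in the doubled graph.

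**Lemma 7.** *For any nonnegative node lengths $\ell$ that sum to one, there is a star in which every channel has total length at most $\Delta$.*

*Proof.* We grow a set $\mathbf Z$ in rounds, starting from the empty set. As long as $|\mathbf Z|\le k$, exactly one maximal channel avoiding $\mathbf Z$ contains more than two thirds of $\mathbf W$. Call it the *large* channel. Enlarging $\mathbf Z$ can only shrink it.

In a round with large channel $\mathbf D$, pick $T_0\in\mathbf W\cap\mathbf D$ and restrict the doubled graph to $\mathbf D$. Give both states of $X$ the length $\ell(X)$. Let $\delta(y)$ be the least length of a path from $T_0^\uparrow$ to state $y$, not counting $y$ itself. Let $\mathbf B_r$ be the set of nodes having a state with $\delta(y)\le r$, and define
$$\mathrm{Cut}_r=\{y:\delta(y)\le r<\delta(y)+\ell(y)\},\qquad
\mathrm{vol}(r)=\frac1{|\mathbf W|}+\int_0^r|\mathrm{Cut}_x|\,dx .$$
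Then $\mathrm{vol}(r)\le1/|\mathbf W|+2\ell(\mathbf B_r)$. Some $r\in[0,\Delta]$ satisfies $|\mathrm{Cut}_r|\le(k/3)\,\mathrm{vol}(r)$, since otherwise
$$\mathrm{vol}(\Delta)\ge\frac{e^{k\Delta/3}}{|\mathbf W|}=\frac{6k+4}{3k+1}>\frac1{|\mathbf W|}+2 .$$
Add the nodes of $\mathrm{Cut}_r$ to $\mathbf Z$. Start another round only if the new large channel is disjoint from $\mathbf B_r$.

The sets $\mathbf B_r$ from all rounds so far are disjoint, and each contains a node of $\mathbf W$. Their volumes thus sum to at most $3$. Hence $|\mathbf Z|\le k$ after each round, and the new large channel exists. There are at most $|\mathbf W|$ rounds, so eventually the new large channel $\mathbf D'$ meets $\mathbf B_r$.

Call a state *inner* if $\delta(y)+\ell(y)\le r$. An arc from an inner state leads to an inner state or to $\mathrm{Cut}_r$. The channel $\mathbf D'$ has no state in $\mathrm{Cut}_r$, so it has an inner state. By Lemma 4, all its $\downarrow$-states are inner. Each $T\in\mathbf W\cap\mathbf D'$ therefore has a path from $T_0^\uparrow$ to $T^\downarrow$ of total length at most $\Delta$. By Lemma 4, these paths give the required channels. ∎

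**Lemma 8.** *Let $\Gamma$ be an $m$-vertex graph of maximum degree four with no isolated vertices. In time polynomial in $m$, one can assign a channel $\mathbf K_a$ to each vertex $a$ so that:*

1. *the channels of adjacent vertices share a node that is not isolated in the moral graph;*
2. *each node lies in at most $12\Delta m+O(1)$ of the channels.*

*Proof.* The *load* of a star at node $X$ is the number of terminals whose channel contains $X$, divided by $|\mathbf W|$. By Lemma 7, for every distribution $\ell$ on nodes, some star has expected load at most $\Delta$. There are finitely many stars, so the minimax theorem gives a rational distribution on stars with expected load at most $\Delta$ at every node. Write it as a list $\sigma_1,\dots,\sigma_M$ with repetitions. This list depends only on $P$.

Divide the vertices of $\Gamma$ into $M$ blocks of size at most $\lceil m/M\rceil$. Any two stars share more than $|\mathbf W|/3$ terminals. For each $i\le j$, distribute the edges between blocks $i$ and $j$ as evenly as possible among the common terminals of $\sigma_i$ and $\sigma_j$.

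For a vertex $a$ in block $i$, let $\mathbf K_a$ be the union of the channels of $\sigma_i$ for the terminals assigned to the edges of $a$. These channels share a center, so $\mathbf K_a$ is a channel. Adjacent vertices share a terminal. No terminal is isolated, because a star connects at least three of them.

A block has at most $4\lceil m/M\rceil$ edge ends, so at most $12\lceil m/M\rceil/|\mathbf W|+2M$ of them are assigned to any one terminal. A node belongs to the channels of at most $M\Delta|\mathbf W|$ pairs of a listed star and a terminal. The product of these two bounds is $12\Delta m+O(1)$. ∎

*Proof of Theorem 8.* Given $\Gamma$, remove its isolated vertices and apply Lemma 8. Let $A(X)=\{a:X\in\mathbf K_a\}$. An exogenous node $U$ is uniform over all assignments of three colors to $A(U)$. A constant lies in no channel and holds the empty assignment.

Every other node $X$ returns *fail* if a parent fails, if two parents disagree on a color, or if their combined assignment gives the same color to both ends of an edge. Otherwise, it returns *ok* if it has no children, and the restriction of the combined assignment to $A(X)$ if it does. This restriction is defined, since a channel containing $X$ contains a parent of $X$. The evidence is that every childless node with parents is *ok*. Failures propagate to these nodes, so the evidence holds exactly when no node fails.

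A proper coloring of $\Gamma$ gives exogenous values under which no node fails. Conversely, suppose that no node fails. Each node of $\mathbf K_a$ then has a color for $a$, read from its value if it is exogenous and from its parents otherwise. Adjacent nodes of $\mathbf K_a$ are a parent and a child, or two parents of a common child, so their colors agree. Since $\mathbf K_a$ is connected, $a$ receives a single color. For an edge $ab$, take a non-isolated node of $\mathbf K_a\cap\mathbf K_b$. The edge is checked by this node if it is internal, and by one of its children if it is exogenous. Thus the evidence has positive probability exactly when $\Gamma$ is 3-colorable.

Lemma 6 turns this into an event with pattern $P$ in an SCM with $d=O(3^{12\Delta m})$. Any table entry can be computed on demand in time polynomial in $m$. Since $\Delta w/\log w$ is bounded by an absolute constant, an algorithm with running time $O(d^{\alpha w/\log w})$ would decide 3-colorability in time $2^{C\alpha m}m^{O(1)}$ for an absolute constant $C$. This contradicts ETH when $\alpha=\varepsilon/(2C)$. ∎

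*Proof of Corollary 2.* Theorems 1 and 4 show that (3) implies (2), and (1) is a special case of (2). Suppose (1) holds. On a fixed network with at most $p$ parents per node, the instances above have tables of size $O(d^{p+2})$. They can then be solved in time $O(d^b)$, where $b$ does not depend on the network. Apply Theorem 8 with one world and no intervention. Every network of the class with $w=\mathrm{clw}(G)\ge5$ satisfies $\alpha w/\log w<b$, which gives (3). ∎

## B Tightness of Bounds

*Proof of Theorem 6.* For $i=0,\dots,w$, take a chain $X_{i,0}\to X_{i,1}\to\dots\to X_{i,N}$, and give each $X_{i,t}$ its own exogenous parent $U_{i,t}$. Write $Y_i=X_{i,N}$. For each pair $i<i'$, add $N(w+1)$ further exogenous nodes. Each such node $V$ gets two new children, with parents $\{V,Y_i\}$ and $\{V,Y_{i'}\}$.

To build a jointree, start with the cluster $\{Y_0,\dots,Y_w\}$ and attach the families of each chain as a path. For each $V$, attach the cluster $\{V,Y_i,Y_{i'}\}$, and attach to it the families of the two children of $V$. Since $w\ge2$, this jointree has width $w$.

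Let $F$ be $G^N$, or the counterfactual graph in which every world intervenes on all the nodes $X_{i,0}$. Lifting gives $\mathrm{tw}(F)\le N(w+1)-1$.

Now take any jointree for $F$. In the moral graph, any two of the $N(w+1)$ nodes $Y_i^j$ have at least $N(w+1)$ common exogenous neighbors. If two of these nodes share no cluster, then a cluster on the path between their subtrees contains all their common neighbors. This cluster has rank at least $N(w+1)$.

Otherwise, the subtrees of the nodes $Y_i^j$ intersect pairwise, so by the Helly property of subtrees one cluster contains them all. This cluster also has rank at least $N(w+1)$, because the root paths
$$U_{i,j}\to X_{i,j}^j\to\dots\to X_{i,N}^j\qquad(0\le i\le w,\ 1\le j\le N)$$
are disjoint.

Hence $\mathrm{clw}(F)\ge N(w+1)-1$, and Theorem 2 gives the claimed equalities for $F$. Theorem 4 then forces $\mathrm{clw}(G)\ge w$, so all three widths of $G$ equal $w$. ∎
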